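# Stabilization of Infinite-Dimensional Systems under Cumulative DoS Attacks and Output Quantization: Limits Set by the Essential Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Denial-of-Service (DoS) a noise-free linear plant on a Hilbert space can tolerate, when the total attack duration grows at most linearly in time and an initial state bound is known. First, we show that an encoder with memory achieves exponential convergence if the usual data-rate inequality holds and the duration bound is below $1-\log|\lambda|/g(\lambda)$ for every unstable eigenvalue $\lambda$. Here $g$ is the Green function of the essential spectrum. Both conditions are necessary for generic output operators. For plants with nonnegative spectrum, unquantized samples attain the same duration limit. Next, we show that quantizers of the current output with convex cells obey a second limit at every data rate, provided that the essential spectrum is visible in the output and has a non-isolated outermost point. For a heat equation on the half-line, the two limits are 85.9% and 10%. Finally, for single-output plants without eigenvalue cycles among the stable poles, we find the exact number of quantization levels needed below the second limit.

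## 1. Introduction

A feedback loop that is closed over a network can be interrupted on purpose. A basic question about such Denial-of-Service (DoS) attacks is what fraction of the packets may be blocked before stabilization becomes impossible.

DoS is commonly described by bounds on its duration and frequency [3, 6]. For finite-dimensional plants with unquantized state measurements, a predictor tolerates every loss fraction $\nu<1$ [9]. When the channel carries one of $N$ symbols per step, the data-rate theorem requires $\log N>h$, where $h$ is the sum of the log-moduli of the unstable eigenvalues [17]. The state feedback schemes of [8] work if each unstable mode receives more than its attack-free rate divided by $1-\nu$. Without attacks, entropy formulas of the same kind are known in infinite dimensions [12]. The stable part of the plant plays no role in any of these limits.

Wakaiki, Cetinkaya, and Ishii [26] studied quantized output feedback. Their encoder divides the range of the current output into boxes, and their attack model is cumulative: at most $\Pi+\nu k$ packets are lost on $[0,k)$. They obtained sufficient conditions for exponential convergence and related the problem to observability from intermittent samples. The subsequent studies [14, 15] also give sufficient conditions for finite-dimensional plants. For the attack-free case, upper bounds on the required number of adaptive thresholds appear in [2].

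In this paper, we look for the exact limits of this problem for plants on a Hilbert space, such as sampled partial differential equations. A cumulative budget can be saved and spent late. After $t$ undisturbed steps, the controller may have to survive about $\nu t/(1-\nu)$ steps without data. It must therefore learn the unstable modes with exponential accuracy while the stable modes are still present in the output. How well this can be done depends on the essential spectrum $\Sigma$ and on the type of encoder.

First, we allow the encoder to have memory. Let $g$ be the Green function of $\Sigma$. Exponential convergence is achievable if
$$h<(1-\nu)\log N\quad\text{and}\quad \log|\lambda|<(1-\nu)g(\lambda)\ \text{ for every unstable eigenvalue }\lambda .$$
The first inequality is always necessary. The second is necessary under a visibility assumption on $\Sigma$, which holds for generic output operators whenever it is needed. For plants with nonnegative spectrum, the second inequality also suffices when the sensor simply transmits unquantized samples.

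Next, we consider encoders that quantize the current output by convex cells, a class that contains the zooming encoders of [26]. Let $e^{\alpha}$ and $e^{-\omega}$ be the spectral radius and the essential spectral radius. If $\Sigma$ is visible and has a non-isolated point of maximal modulus, then these encoders require
$$\nu<\frac{\omega}{\omega+\alpha}$$
for every $N$. This bound is sharp for plants without eigenvalue cycles, that is, without distinct eigenvalues whose ratio is a root of unity. Thus the tolerance of the quantized loop need not approach that of the unquantized loop as $N\to\infty$. For single-output plants without cycles among the stable poles, we also determine the exact number of levels below this limit. Stable poles contribute to that number.

Several ideas come from other areas. Green functions govern polynomial iterations for linear equations [18], and operators of zero capacity were characterized in [11]. Our visibility assumption is a Bernstein–Markov inequality [25]. Eigenvalue cycles were used for intermittent Kalman filtering in [20, 22] and for DoS in [26]. Our thresholds are quantiles, as in [13], of a mixture that is updated as in [10]. Tracking volumes of all dimensions follows [19], and the weights that combine them follow [7]. To our knowledge, limits on DoS tolerance caused by the essential spectrum have not been identified before.

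Section 2 describes the system and the attacks. Section 3 treats encoders with memory and unquantized outputs, and Section 4 treats quantization of the current output. Examples are given in Section 5.

**Notation.** We write $\mathbb Z_+$ for the nonnegative integers and $a^+:=\max\{a,0\}$. Logarithms are natural. The Euclidean norm is $|\cdot|$, and the spectrum and the spectral radius are $\sigma(\cdot)$ and $\varrho(\cdot)$. Real spaces are complexified in spectral arguments. For a scalar or vector polynomial $P$, we set $\|P\|_\Sigma:=\max_{z\in\Sigma}|P(z)|$. The letter $M$ denotes positive constants that do not depend on time and may change from line to line.

## 2. Networked control system and DoS attack

### 2.1. Networked control system

Consider
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{2.1}$$
where $x_k$ belongs to a real Hilbert space $X$, $u_k\in\mathbb R^{n_u}$, and $y_k\in\mathbb R^{n_y}$. The operators $A,B,C$ are bounded, and $\alpha:=\log\varrho(A)\ge0$. The next two assumptions hold throughout the paper.

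**Assumption 2.1 (Stabilizability and detectability).** There are bounded operators $K$ and $L$ with $\varrho(A-BK)<1$ and $\varrho(A-LC)<1$.

**Assumption 2.2 (Initial state bound).** A bound on $\|x_0\|$ is known. We normalize it to $\|x_0\|\le1$.

Let $\Sigma$ be the set of $z\in\mathbb C$ for which $zI-A$ is not Fredholm, and let $D$ be the unbounded component of $\mathbb C\setminus\Sigma$. The spectrum of $A$ in $D$ consists of isolated eigenvalues $\lambda$ with finite-dimensional spectral subspaces $X_\lambda$ [5, Chapter XI]. We denote the spectral projections by $\pi_\lambda$.

Since $BK$ has finite rank, $\Sigma$ lies in the open unit disc. Define $\omega>0$ by $e^{-\omega}=\max_{z\in\Sigma}|z|$, with $\omega=\infty$ if $\Sigma\subset\{0\}$. An eigenvalue is *unstable* if $|\lambda|\ge1$. Let $X=X_u\oplus X_s$ be the corresponding spectral decomposition, let $\pi_u$ be the projection onto $X_u$, and set
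$$h:=\log|\det(A|_{X_u})|.$$
By detectability, $(C,A|_{X_u})$ is observable.

At time $k$, the controller receives $r_k$, which is an erasure symbol if DoS occurs and the transmitted packet otherwise. We call $(r_0,r_1,\dots)$ the *record*. The input $u_k$ is an arbitrary function of $r_0,\dots,r_k$. As in [26], the input channel is ideal, and acknowledgments tell the encoder $r_0,\dots,r_{k-1}$. We study three types of deterministic sensors.

- An *encoder with memory* sends a symbol in $\{1,\dots,N\}$ that may depend on $y_0,\dots,y_k$ and on the past record.
- A *convex encoder* partitions $\mathbb R^{n_y}$ into at most $N$ convex cells, depending only on the past record, and sends the index of the cell that contains $y_k$.
- An *unquantized sensor* sends $y_k$ itself.

Both sides know the past inputs. Hence each scheme can equivalently be described in terms of the free output $\bar y_k:=CA^kx_0$.

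### 2.2. DoS attack

Let $\Phi(k)$ count the attacked steps in $[0,k)$.

**Assumption 2.3 (Duration of DoS attacks).** For a given $\nu\in[0,1)$ and some $\Pi\ge0$,
$$\Phi(k)\le\Pi+\nu k\qquad\forall k\in\mathbb Z_+ . \tag{2.2}$$

**Definition 2.4 (Exponential convergence).** A scheme achieves exponential convergence if there is $\gamma\in(0,1)$ with the following property. For every $\Pi$ there is $\Omega$ such that $\|x_k\|\le\Omega\gamma^k$ for all $k$, all $\|x_0\|\le1$, and all attacks satisfying (2.2).

The control problem reduces to an estimation problem.

**Lemma 2.5.**

(a) *Exponential convergence is achievable if the record yields estimates $\hat\xi_k$ such that $\|A^k\pi_ux_0-\hat\xi_k\|$ obeys a bound of the form in Definition 2.4.*

(b) *Suppose that exponential convergence is achieved. If two initial states $x_0,x_0'$ give the same record on $[0,T)$ under an attack satisfying (2.2), then $\|A^T(x_0-x_0')\|\le2\Omega\gamma^T$.*

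*Proof.* For (a), set $\hat x_k:=\hat\xi_k+\sum_{j<k}A^{k-1-j}Bu_j$ and $u_k:=-K\hat x_k$. Then $x_k-\hat x_k=A^kx_0-\hat\xi_k$ decays exponentially, and $x_{k+1}=(A-BK)x_k+BK(x_k-\hat x_k)$. In (b), the inputs agree on $[0,T)$, so $x_T-x_T'=A^T(x_0-x_0')$. ∎

### 2.3. Green function and visibility

Let $g$ be the Green function of $D$ with pole at infinity. If $\Sigma$ has logarithmic capacity zero, for instance if it is countable or empty, we set $g\equiv\infty$ on $D$. We use the following classical facts [21, Section 5.5].

**Lemma 2.6 (Bernstein–Walsh).** *Let $\lambda\in D$.*

(a) *If $g(\lambda)<\infty$, then $|P(\lambda)|\le e^{g(\lambda)\deg P}\|P\|_\Sigma$ for every polynomial $P$.*

(b) *For every $\beta<g(\lambda)$, there is a nonconstant polynomial $Q$ with zeros in $\Sigma\cup\{0\}$ such that $Q(\lambda)=1$ and $|Q|<e^{-\beta\deg Q}$ on $\Sigma$.*

In (b), one normalizes a Fekete polynomial of high degree. If $\Sigma$ is finite, one takes a polynomial that vanishes on it.

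A part of the plant that never appears in the output cannot disturb the estimation. Some of our necessary conditions therefore need the next assumption. None of the sufficient conditions uses it.

**Assumption 2.7 (Visibility of the essential spectrum).** For every $\varepsilon>0$, there are infinitely many $t$ such that
$$\Big\|\sum_{k<t}p_kz^k\Big\|_\Sigma\le e^{\varepsilon t}\,\Big\|\sum_{k<t}p_kCA^k|_{X_s}\Big\|\qquad\forall p_0,\dots,p_{t-1}\in\mathbb C^{1\times n_y}. \tag{2.3}$$

We verify this assumption for concrete sensors in Section 5. The following result is proved in the appendix.

**Proposition 2.8.** *Fix $A$, and suppose that $\Sigma$ is infinite. The operators $C$ satisfying Assumption 2.7 contain a dense $G_\delta$ subset of $\mathcal L(X,\mathbb R^{n_y})$.*

Visibility lets the stable subsystem imitate a mode on a finite interval.

**Lemma 2.9.** *Let (2.3) hold, and let $\eta\in\mathbb C^{n_y}$. Suppose that $z\in D$ and $g(z)<\infty$, or that $z\in\Sigma$, in which case we put $g(z):=0$. Then some complex vector $w\in X_s$ satisfies*
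$$CA^kw=z^k\eta\quad(0\le k<t),\qquad \|w\|\le e^{(g(z)+\varepsilon)t}|\eta| .$$

*Proof.* By (2.3) and Lemma 2.6(a), the linear functional
$$\sum_kp_kCA^k|_{X_s}\mapsto\sum_kp_kz^k\eta$$
is well defined on a subspace of the dual of $X_s$, and its norm is at most $e^{(g(z)+\varepsilon)t}|\eta|$. Extend it with the same norm. By reflexivity, the extension is evaluation at a vector $w$. ∎

## 3. Exponential convergence with memory or without quantization

### 3.1. Main results

**Theorem 3.1.** *Consider the conditions*
$$h<(1-\nu)\log N, \tag{3.1}$$
$$\log|\lambda|<(1-\nu)\,g(\lambda)\quad\text{for every unstable eigenvalue }\lambda. \tag{3.2}$$
*If both hold, then an encoder with memory and a controller achieve exponential convergence. Conversely, (3.1) is always necessary, and (3.2) is necessary under Assumption 2.7.*

If $\Sigma$ is finite, then (3.2) holds automatically. Hence, by Proposition 2.8, the theorem is an equivalence for every $A$ and generic $C$.

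An encoder with memory sees all outputs. With an unquantized sensor, the attacker chooses which samples can be used. For plants such as sampled diffusion equations, this choice does not lower the limit.

**Theorem 3.2.** *Consider an unquantized sensor. Under Assumption 2.7, condition (3.2) is necessary for exponential convergence. If $\sigma(A)\subset[0,\infty)$, then (3.2) is sufficient, and the controller can be chosen linear in the received samples.*

### 3.2. Estimation of unstable modes

The first lemma moves a filter to arbitrary sampling times. It is related to the comparison theorem for Descartes systems in [24].

**Lemma 3.3.** *Let $P$ be a polynomial of degree $m$ with all zeros in $[0,\infty)$. Let $\lambda>0$, and let $0\le s_0<\dots<s_m$ be integers. There is a polynomial $S$ with nonnegative coefficients such that $S(\lambda)=1$ and $PS\in\operatorname{span}\{z^{s_0},\dots,z^{s_m}\}$.*

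*Proof.* Suppose first that the zeros $z_1,\dots,z_m$ are distinct and positive, and put $z_0:=z$. The determinant $\det[z_i^{s_j}]_{i,j=0}^m$ is the product of the Vandermonde determinant and a Schur polynomial in $z_0,\dots,z_m$. A Schur polynomial is nonzero and has nonnegative coefficients [16, Chapter I]. As functions of $z$, the first determinant lies in the required span, and the Vandermonde determinant is a nonzero multiple of $P$. Normalizing the Schur polynomial at $z=\lambda$ gives $S$.

For general zeros, perturb them and pass to a limit. This is possible because the polynomials of degree at most $s_m$ with nonnegative coefficients and $S(\lambda)=1$ form a compact set. ∎

**Lemma 3.4.** *Let $\lambda$ be an unstable eigenvalue, and let $0<\beta<g(\lambda)$. Let $\mathcal S\subset\{0,\dots,k-1\}$ have $s$ elements. Suppose that $s=k$ or that $\sigma(A)\subset[0,\infty)$. Then a linear function of $(\bar y_i)_{i\in\mathcal S}$ estimates $\pi_\lambda x_0$ with error at most*
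$$M(1+k)^Me^{-\beta s}\|x_0\|,$$
*where $M$ is independent of $k$ and $\mathcal S$.*

*Proof.* Take $Q$ from Lemma 2.6(b), and let $d:=\deg Q$. By the maximum principle, the open set
$$O:=\{z:\ |Q(z)|<e^{-\beta d},\ |z|<1\}$$
contains $\mathbb C\setminus D$. Hence $\sigma(A)\setminus O$ is a finite set of eigenvalues. Write $X=X_\lambda\oplus X'\oplus X''$, where $X''$ is the spectral subspace for $\sigma(A)\cap O$ and $X'$ is the remaining finite-dimensional one. Let $q$ be the characteristic polynomial of $A|_{X'}$, normalized by $q(\lambda)=1$.

With $n:=\dim X_\lambda$, define
$$P_i(z):=(z-\lambda)^iq(z)Q(z)^j\qquad(0\le i<n),$$
where $j\ge0$ is the largest integer such that $\deg P_{n-1}<s$. If there is no such $j$, then $s$ is bounded and the zero estimate suffices. Otherwise $dj\ge s-M$.

If $s=k$, put $S_i:=1$. If not, take $S_i$ from Lemma 3.3, using $\deg P_i+1$ elements of $\mathcal S$. In both cases, $C(P_iS_i)(A)x_0$ is a linear combination of the available samples. We examine $(P_iS_i)(A)$ on the three subspaces.

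On $X'$, it vanishes.

On $X''$, the spectral radius of $Q(A)$ is less than $e^{-\beta d}$. Moreover, $A|_{X''}$ is power bounded, so $\|S_i(A)|_{X''}\|\le MS_i(1)\le M$. Thus $\|(P_iS_i)(A)|_{X''}\|\le Me^{-\beta s}$.

On $X_\lambda$, Taylor expansion gives
$$(P_iS_i)(A)=\sum_{l=i}^{n-1}t_{il}(A-\lambda I)^l,\qquad t_{ii}=1,\quad |t_{il}|\le M(1+k)^n .$$
Here we used $Q(\lambda)=1$, $j\le k$, and $|S_i^{(l)}(\lambda)|\le k^l$.

Solving this triangular system recovers the vectors $C(A-\lambda I)^l\pi_\lambda x_0$, $0\le l<n$, with error at most $M(1+k)^Me^{-\beta s}\|x_0\|$. By observability, $\pi_\lambda x_0$ is a fixed linear function of these vectors. ∎

### 3.3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* **Sufficiency.** Choose numbers $\beta_\lambda=\beta_{\bar\lambda}$ such that
$$\frac{\log|\lambda|}{1-\nu}<\beta_\lambda<g(\lambda),\qquad \sum_{|\lambda|\ge1}\beta_\lambda\dim X_\lambda<\log N .$$
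Let $\xi^1,\dots,\xi^n$ be the coordinates of $\xi:=\pi_ux_0$ in a real basis adapted to the subspaces $X_\lambda+X_{\bar\lambda}$. Let $\beta_i$ be the exponent associated with $\xi^i$. Apply Lemma 3.4 with slightly larger exponents. From $\bar y_0,\dots,\bar y_{t-1}$, the encoder obtains real estimates $\tilde\xi_t$ with $\tilde\xi_0=0$ and
$$|\xi^i-\tilde\xi^i_t|\le M_0e^{-\beta_it}$$
for a constant $M_0$.

Fix $m$ such that $9^n\exp(m\sum_i\beta_i)\le N^m$. Obtain $\xi_j$ by rounding the $i$th coordinate of $\tilde\xi_{jm}$ to the nearest multiple of $M_0e^{-\beta_ijm}$. Then
$$|\xi^i-\xi_j^i|\le2M_0e^{-\beta_ijm}.$$
Given $\xi_{j-1}$, the vector $\xi_j$ has at most $\prod_i(8e^{\beta_im}+1)\le N^m$ possible values. It is therefore described by a word of $m$ symbols.

The encoder sends $m$ dummy symbols and then the words for $\xi_1,\xi_2,\dots$, repeating each symbol until it is acknowledged. The word for $\xi_j$ does not start before time $jm$, so the scheme is causal. At time $k$, the decoder knows $\xi_j$ for some $j$ with $jm\ge(1-\nu)k-\Pi-2m$. Hence
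$$\|A^k(\xi-\xi_j)\|\le M(1+k)^n\max_{|\lambda|\ge1}|\lambda|^ke^{-\beta_\lambda((1-\nu)k-\Pi-2m)} .$$
The right side decays exponentially, and Lemma 2.5(a) applies.

**Necessity.** Given $t$, set $T:=\lfloor t/(1-\nu)\rfloor$ and attack exactly the steps in $[t,T)$. This attack satisfies (2.2) with $\Pi=0$.

There are at most $N^t$ records on $[0,T)$. By Lemma 2.5(b), the image under $A^T$ of the unit ball of $X_u$ is covered by $N^t$ balls of radius $2\Omega\gamma^T$. Comparing volumes gives $e^{hT}\le N^t(2\Omega\gamma^T)^n$. Letting $t\to\infty$, we get
$$h+n\log(1/\gamma)\le(1-\nu)\log N,$$
which proves (3.1).

Now let Assumption 2.7 hold. Let $Av=\lambda v$ with $\|v\|=1$, $|\lambda|\ge1$, and $g(\lambda)<\infty$. For $\varepsilon$ and $t$ satisfying (2.3), Lemma 2.9 gives $w\in X_s$ such that
$$CA^k(v-w)=0\quad(0\le k<t),\qquad\|w\|\le\|C\|e^{(g(\lambda)+\varepsilon)t}.$$
The real and imaginary parts of $x:=(v-w)/(1+\|w\|)$ lie in the unit ball. Each gives the same record on $[0,T)$ as the zero initial state, so $\|A^Tx\|\le4\Omega\gamma^T$. Applying $\pi_u$ yields
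$$|\lambda|^T\le M\gamma^Te^{(g(\lambda)+\varepsilon)t}.$$
Let $t\to\infty$ along the admissible values, and then let $\varepsilon\to0$. We obtain $\log|\lambda|+\log(1/\gamma)\le(1-\nu)g(\lambda)$, which proves (3.2). ∎

*Proof of Theorem 3.2.* The above proof of the necessity of (3.2) does not use the finiteness of the alphabet.

For sufficiency, at least $(1-\nu)k-\Pi$ samples are received on $[0,k)$. Apply Lemma 3.4 to each unstable $\lambda$ with $\log\lambda/(1-\nu)<\beta<g(\lambda)$. The resulting linear estimate of $A^k\pi_\lambda x_0$ has error at most
$$M(1+k)^M\lambda^ke^{-\beta((1-\nu)k-\Pi)}\|x_0\| .$$
Lemma 2.5(a) completes the proof. ∎

**Remark 3.5.** The necessity proofs use a single burst. Therefore a bound on the DoS frequency, as imposed in [26], does not change either theorem as long as one burst is allowed.

**Remark 3.6.** Condition (3.2) also restricts finite-dimensional models of high order. Suppose that Assumption 2.7 holds and (3.2) fails. Consider the Galerkin models $(P_jA,P_jB,C)$ on the ranges of finite-rank orthogonal projections $P_j$ that converge strongly to $I$.

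Given $\Omega$ and $\gamma$, the proof above provides $t$, $T$, and a real $x$ with $\|x\|\le1/2$, zero free output on $[0,t)$, and $\|A^Tx\|>2\Omega\gamma^T$. Since $\Sigma$ is infinite, (2.3) shows that $x\mapsto(CA^kx)_{k<t}$ is onto. Hence, for large $j$, a small correction of $P_jx$ has zero free output on $[0,t)$ in the $j$th model and contradicts Lemma 2.5(b). Thus no pair $(\Omega,\gamma)$ works for arbitrarily large $j$.

## 4. Exponential convergence under quantization of the current output

### 4.1. Main results

**Theorem 4.1.** *Consider the condition*
$$\nu\alpha<(1-\nu)\,\omega . \tag{4.1}$$

(a) *Suppose that Assumption 2.7 holds and that some point of maximal modulus in $\Sigma$ is not isolated in $\Sigma$. If a convex encoder with any finite $N$ achieves exponential convergence, then (4.1) holds.*

(b) *Suppose that no ratio of two distinct eigenvalues of modulus greater than $e^{-\omega}$ is a root of unity. If (4.1) holds, then a convex encoder whose cells are products of intervals achieves exponential convergence for some finite $N$.*

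For a single output, we can also count the levels. For an eigenvalue $\lambda$ with $|\lambda|>e^{-\omega}$, let $m_\lambda$ be the codimension of the unobservable subspace in $X_\lambda$. We call $\lambda$ a *pole* if $m_\lambda\ge1$.

The *cycle* of a pole $\lambda$ is the finite set of poles $\mu$ such that $\mu/\lambda$ is a root of unity. For nonzero complex coefficient vectors $(a_\mu)$ indexed by the cycle, the sets
$$\Big\{k\in\mathbb Z_+:\ \sum_\mu a_\mu\mu^k\ne0\Big\}$$
are periodic. Let $\delta_\lambda\in(0,1]$ be their least density. If the cycle is $\{\lambda\}$, then $\delta_\lambda=1$.

**Theorem 4.2.** *Let $n_y=1$.*

(a) *If a convex encoder achieves exponential convergence, then $\nu<\delta_\lambda$ for every unstable eigenvalue $\lambda$, and*
$$\log N>\sum_{\text{poles }\mu}m_\mu(\log|\mu|+b)^+,\qquad\text{where}\quad b:=\max_{|\lambda|\ge1}\frac{\nu\log|\lambda|}{\delta_\lambda-\nu}. \tag{4.2}$$
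*Under the hypotheses of Theorem 4.1(a), one also has $b<\omega$.*

(b) *Conversely, suppose that $\nu<\delta_\lambda$ for every unstable eigenvalue, that (4.2) holds, and that $b<\omega$. Suppose also that $\nu<\delta_\mu$ for every stable pole with $|\mu|\ge e^{-b}$. Then a convex encoder with $N$ levels achieves exponential convergence.*

The last hypothesis in (b) is automatic when the stable poles have only trivial cycles.

**Remark 4.3.** Let $\alpha>0$ and $\omega<\infty$. Then (4.1) is strictly more restrictive than (3.2), unless $\Sigma$ contains the whole circle $|z|=e^{-\omega}$. This is clear if $g\equiv\infty$. Otherwise, $g(z)-\log|z|-\omega$ is harmonic outside the circle, and it is nonnegative by Lemma 2.6(a) with $P=z$. If it vanishes at one point, it vanishes identically. Since $g$ is positive and continuous on $D$, no point of the circle then belongs to $D$.

### 4.2. Auxiliary finite-dimensional problem

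Let $F\in\mathbb R^{n\times n}$ have all its eigenvalues in $|z|\ge1$, let $c\in\mathbb R^{n_y\times n}$, and put $h_F:=\log|\det F|$. A vector $x\in\mathbb R^n$ is unknown. At step $k$, a *strategy* partitions $\mathbb R^{n_y}$ into at most $N$ convex cells, depending on the past record. Unless DoS occurs, the cell $I_k$ containing $cF^kx+e_k$ is reported, where $e_k$ is a bounded error.

If $n_y=1$ and $(c,F)$ is observable, we define $\delta_\lambda$ for the eigenvalues of $F$ as above and set
$$\kappa:=\max_{\lambda\in\sigma(F)}\frac{\log|\lambda|}{\delta_\lambda}.$$
The necessity proofs use one of the following conditions.

- **(C1)** $n_y=1$, the pair $(c,F)$ is observable, and $h_F\ge\log N$.
- **(C2)** For some $\ell$, the rows of $c,cF,\dots,cF^{\ell-1}$ are linearly independent, and $|\lambda|^\ell\ge N$ for all $\lambda\in\sigma(F)$.

Condition (C2) implies $n\ge\ell$, and hence $h_F\ge\log N$.

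We work with blocks of $m$ steps. For a subspace $U$ of dimension $d\ge1$, let $J_m(U)$ be the factor by which $F^m$ multiplies $d$-dimensional volume on $U$. Given $\tau>0$, let $\mathcal T(U)$ be the set of $k\in[0,m)$ for which the image of the unit ball of $U$ under $cF^k$ contains the ball of radius $\tau$ about the origin.

**Lemma 4.4.** *Let $\varepsilon>0$. For every sufficiently large $m$, there is $\tau>0$ such that the following hold for all subspaces $U$ of dimension $d\ge1$.*

(a) *If $n_y=1$ and $(c,F)$ is observable, then*
$$\log J_m(U)<\varepsilon m+|\mathcal T(U)|\min\{h_F,d\kappa\}.$$

(b) *If (C1) or (C2) holds, then*
$$\log J_m(U)<(\varepsilon+h_F)m-(m-|\mathcal T(U)|)\log N .$$

*Proof.* It suffices to prove the inequalities with $\mathcal T(U)$ replaced by
$$\mathcal T_0(U):=\{k\in[0,m):\ cF^kU=\mathbb R^{n_y}\}.$$
Indeed, each $U$ admits a $\tau$ and a neighborhood on which $\mathcal T(U')\supset\mathcal T_0(U)$. The function $J_m$ is continuous, the right sides are nondecreasing in $|\mathcal T|$, and the Grassmannians are compact.

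(a) Choose $\zeta\ge1$ such that $(\lambda/\mu)^\zeta=1$ whenever $\lambda,\mu\in\sigma(F)$ and $\lambda/\mu$ is a root of unity. For each residue $j$ modulo $\zeta$, define the $F^\zeta$-invariant subspace
$$\mathcal N_j:=\{x:\ cF^kx=0\text{ for all }k\equiv j\}.$$
Put
$$\mathcal I:=\{j:\ U\not\subset\mathcal N_j\},\qquad \iota:=|\mathcal I|/\zeta,\qquad W:=\bigcap_{j\notin\mathcal I}\mathcal N_j\supset U .$$

Schmidt's theorem [23] states that a nonzero complex linear recurrence of order at most $n$ has at most $Z(n)$ zeros if no ratio of its distinct characteristic roots is a root of unity. It applies to $l\mapsto cF^{j+l\zeta}x$ for $j\in\mathcal I$ and $x\in U\setminus\mathcal N_j$. Therefore
$$|\mathcal T_0(U)|\ge\iota m-M \tag{4.3}$$
uniformly in $U$. We now bound the growth on $W$ in two ways.

First, an eigenvector of $F^\zeta|_W$ with eigenvalue $\lambda^\zeta$ is a sum of eigenvectors of $F$ from the cycle of $\lambda$. Its output is not identically zero and vanishes outside the residues in $\mathcal I$. Thus $\delta_\lambda\le\iota$, and so $\log|\lambda|\le\kappa\iota$.

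Second, for $F^\zeta$-invariant subspaces $V$, put $\varphi(V):=\zeta^{-1}\log|\det(F^\zeta|_V)|$. This function is monotone and satisfies $\varphi(V+V')+\varphi(V\cap V')=\varphi(V)+\varphi(V')$. Hence
$$f(S):=h_F-\varphi\Big(\bigcap_{j\in S}\mathcal N_j\Big)$$
is submodular. It vanishes on the empty set and equals $h_F$ on the set of all residues. It is invariant under cyclic shifts, because $\mathcal N_{j+1}=F^{-1}\mathcal N_j$. Submodularity gives
$$f(S)\ge\sum_{j\in S}\big[f(\{0,\dots,j\})-f(\{0,\dots,j-1\})\big].$$
Averaging over the shifts of $S$, as in Shearer's inequality [4], yields $f(S)\ge h_F|S|/\zeta$. Taking the complement of $\mathcal I$ as $S$, we get $\varphi(W)\le\iota h_F$.

It follows that the spectral radius of the $d$th exterior power of $F^\zeta|_W$ is at most $\exp(\zeta\iota\min\{h_F,d\kappa\})$. Only finitely many subspaces $W$ occur, so
$$\log J_m(U)\le\iota m\min\{h_F,d\kappa\}+M\log(m+1).$$
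Together with (4.3), this proves (a).

(b) Under (C1), the claim follows from (a). Assume (C2). Each $k\in[0,m)\setminus\mathcal T_0(U)$ gives a nonzero combination of the rows of $cF^k$ that annihilates $U$. Within $\ell$ consecutive steps, these combinations are linearly independent. Hence
$$m-|\mathcal T_0(U)|\le(n-d)(m/\ell+1).$$
The bound on the eigenvalues gives
$$\log J_m(U)\le h_Fm-(n-d)\frac m\ell\log N+M\log(m+1).$$
These two inequalities prove (b). ∎

For a nonempty bounded set $G\subset\mathbb R^n$, define $V_0(G):=1$ and
$$V_d(G):=\sup\{|v_1\wedge\dots\wedge v_d|:\ v_i\in G-G\}.$$
A *box* is a rectangular parallelepiped of any orientation. We order its sides as $a_1\ge\dots\ge a_n$ and write $a_{[d]}:=a_1\cdots a_d$, with $a_{[0]}:=1$. Put $\chi:=2^nn!$. We need three elementary facts.

- **(G1)** The set $G$ lies in a box with $a_{[d]}\le V_d(G)$ for all $d$. To see this, successively choose $v_i$ in the closure of $G-G$ at maximal distance $a_i$ from $\operatorname{span}\{v_1,\dots,v_{i-1}\}$. The width of $G$ in the $i$th Gram–Schmidt direction is at most $a_i$.
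- **(G2)** A box satisfies $V_d\le\chi a_{[d]}$. This follows by expanding the wedge product along the axes of the box.
- **(G3)** A convex subset $G$ of a $d$-dimensional affine subspace satisfies $V_d(G)\le\chi\operatorname{vol}_d(G)$. Indeed, after fixing a base point in $G$, the wedge product splits into $2^d$ terms. The norm of each is $d!$ times the volume of a simplex in $G$.

Consider one block of $m$ steps. Suppose that $x$ lies in a box $\mathcal B$ and that $|e_k|\le a_{n+1}$, where $0\le a_{n+1}\le a_n$. For a record $r$ of the block, let $\mathcal D$ be the set of attacked steps, and let $G_r$ be the set of points of $\mathcal B$ consistent with $r$.

Let $U_d$ be spanned by the first $d$ axes of $\mathcal B$, let $\mathcal B_d$ be the central section of $\mathcal B$ parallel to $U_d$, and put $\mathcal T_d:=\mathcal T(U_d)$. We denote by $p_{r,d}$ the relative volume in $\mathcal B_d$ of
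$$\{z\in\mathcal B_d:\ cF^kz\in I_k\text{ for all }k\in\mathcal T_d\setminus\mathcal D\}.$$

**Lemma 4.5.** *Given $m$ and $\tau$, there are $\Gamma,\Theta\ge1$, independent of the box and the strategy, such that the following hold with $\theta_d:=\Theta^{d(n-d)}$.*

(a) *If $a_d>0$ and $a_d\ge\Gamma a_{d+1}$, then*
$$V_d(F^mG_r)\le\chi J_m(U_d)\,(p_{r,d}+N^{-m})\,a_{[d]} .$$

(b) *If $1\le d<n$ and $a_d<\Gamma a_{d+1}$, then*
$$\frac{V_d(F^mG_r)}{\theta_d}\le\Big(\frac{a_{[d-1]}}{\theta_{d-1}}\cdot\frac{a_{[d+1]}}{\theta_{d+1}}\Big)^{1/2}.$$

*Proof.* In this proof, $M$ may depend on $m$ and $\tau$, but not on $\Gamma$.

(a) Project $G_r$ orthogonally onto $\mathcal B_d$. Each point moves by at most $na_{d+1}$. For $k\in\mathcal T_d\setminus\mathcal D$, let $Z_k$ be the convex set of points $z$ in the affine hull of $\mathcal B_d$ with $cF^kz\in I_k$. By the definition of $\mathcal T_d$, every projected point is within distance $Ma_{d+1}$ of each $Z_k$. The points of $\mathcal B_d$ with this property form a convex set $G'$.

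Rescale $\mathcal B_d$ to the unit cube. The distance $Ma_{d+1}$ becomes at most $M/\Gamma$. By Steiner's formula, the shell of thickness $\eta\le1$ around a convex set meets the unit cube in volume at most $M\eta$. Thus, for large $\Gamma$,
$$\operatorname{vol}_d(G')\le(p_{r,d}+M/\Gamma)\,a_{[d]}.$$

Let $v_1,\dots,v_d\in G_r-G_r$, and expand their wedge product along the axes of $\mathcal B$. By (G3), the component along $U_d$ has norm at most $\chi\operatorname{vol}_d(G')$. The remainder has norm at most $\chi a_{[d-1]}a_{d+1}\le\chi a_{[d]}/\Gamma$. Consequently,
$$V_d(F^mG_r)\le\chi J_m(U_d)(p_{r,d}+M/\Gamma)a_{[d]}+Ma_{[d]}/\Gamma .$$
Since $F$ is invertible, $J_m$ has a positive lower bound. A sufficiently large $\Gamma$ gives (a).

(b) We have $a_{[d]}^2\le\Gamma a_{[d-1]}a_{[d+1]}$ and $\theta_d^2=\Theta^2\theta_{d-1}\theta_{d+1}$. By (G2), $V_d(F^mG_r)\le\chi\|F^m\|^na_{[d]}$. It suffices to take $\Theta:=\chi\|F^m\|^n\sqrt\Gamma$. ∎

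### 4.3. Encoding scheme and its converse

In both proofs below, we take $m$ and $\tau$ from Lemma 4.4, with $m$ so large that $(n+2)\chi\le e^{\varepsilon m}$. We then take $\Gamma$ and $\Theta$ from Lemma 4.5.

**Proposition 4.6.** *Let $n_y=1$, let $(c,F)$ be observable, and let $h_F\le\log N$. Suppose that bounds on $|x|$ and $\sup_k|e_k|$ are known. For every $\varepsilon>0$, there are a strategy and estimates $\hat z_k$ such that*
$$|F^kx-\hat z_k|\le Me^{2\varepsilon k+\kappa\Phi(k)}$$
*for every $k$ and every DoS sequence.*

*Proof.* By scaling, assume that $|e_k|\le1=:a_{n+1}$. At the start of each block, both coders hold a box that contains the current state $F^kx$, and a number $E\ge\Gamma\Theta^n$, such that
$$a_n\ge\Gamma,\qquad a_{[d]}\le\theta_dE^d\quad(0\le d\le n). \tag{4.4}$$
A large cube and a large $E$ initialize the scheme.

**Thresholds.** Count time from the start of the block. Initialize $\mu_d$ as the uniform probability measure on $\mathcal B_d$ for $d=1,\dots,n$. At step $k$, consider the image under $cF^k$ of
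$$\sum_{d:\,k\in\mathcal T_d}\mu_d .$$
It has no atoms, so $\mathbb R$ can be partitioned into $N$ intervals of equal mass. The encoder uses this partition. If $I_k$ is delivered, each $\mu_d$ in the sum is replaced by $N$ times its restriction to $\{z:cF^kz\in I_k\}$. Under DoS, the measures are unchanged.

The total mass of $\mu_1,\dots,\mu_n$ stays equal to $n$. At the end of the block, the mass of $\mu_d$ is $N^{|\mathcal T_d\setminus\mathcal D|}p_{r,d}$. Therefore
$$p_{r,d}\le nN^{-|\mathcal T_d\setminus\mathcal D|}.$$

**Update of the box.** Set $E':=e^{2\varepsilon m+\kappa|\mathcal D|}E$. Since $h_F\le\log N$, Lemma 4.4(a) implies
$$J_m(U_d)\le e^{\varepsilon m+d\kappa|\mathcal D|}N^{|\mathcal T_d\setminus\mathcal D|}.$$
If $a_d\ge\Gamma a_{d+1}$, which always holds for $d=n$, then Lemma 4.5(a) gives
$$V_d(F^mG_r)\le e^{2\varepsilon m+d\kappa|\mathcal D|}a_{[d]}\le\theta_dE'^d .$$
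For the other indices, Lemma 4.5(b) and (4.4) give $V_d(F^mG_r)\le\theta_dE^d$.

By (G1), the new state lies in a box with $a_{[d]}\le\theta_dE'^d$ for all $d$. Enlarge every side shorter than $\Gamma$ to $\Gamma$. The inequalities survive by induction on $d$, because $\Gamma\le E'\theta_d/\theta_{d-1}$. Thus (4.4) holds with $E'$ in place of $E$.

The diameter of the box is at most $\sqrt n\,\theta_1E$. Its center, propagated by $F$ during the following block, is the required estimate. ∎

The next result shows that convex cells cannot concentrate their accuracy on one chosen direction.

**Proposition 4.7.** *Suppose that (C1) or (C2) holds, that $e_k=0$, and that there is no DoS. For every $\varepsilon>0$, there is $M$ with the following property. For every strategy, every cube of side $a$, every $t$, and every unit vector $v$, two points $x,x'$ of the cube give the same record on $[0,t)$ and satisfy*
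$$F^t(x-x')=sv,\qquad s\ge ae^{-2\varepsilon t}/M .$$

*Proof.* By scaling, let $a=1$. Define
$$\Psi(G):=\sum_{d=0}^nV_d(G)/\theta_d .$$
Enclose a nonempty bounded set $G$ in a box as in (G1), put $a_{n+1}:=0$, and apply any strategy for $m$ steps. Below, sums run over the at most $N^m$ records that occur.

Suppose that $a_d>0$ and $a_d\ge\Gamma a_{d+1}$. A point $z\in\mathcal B_d$ is counted in $p_{r,d}$ for at most $N^{m-|\mathcal T_d|}$ records. Indeed, at each step in $\mathcal T_d$, the cell is determined by $z$ and the preceding record. Hence
$$\sum_r(p_{r,d}+N^{-m})\le2N^{m-|\mathcal T_d|}.$$
Lemmas 4.4(b) and 4.5(a) now give
$$\sum_rV_d(F^mG_r)\le2\chi e^{(h_F+\varepsilon)m}V_d(G).$$

If $a_d=0$, the sum on the left vanishes. For $d=0$, and by Lemma 4.5(b) for each remaining index,
$$\sum_rV_d(F^mG_r)/\theta_d\le N^m\Psi(G).$$
Since $N\le e^{h_F}$, adding these bounds yields
$$\sum_r\Psi\big(F^m(G\cap G_r)\big)\le e^{(h_F+2\varepsilon)m}\,\Psi(G). \tag{4.5}$$

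The records of length $t$ partition the unit cube into convex sets. Let $Y_r$ be their images under $F^t$. Iterate (4.5), noting that an incomplete last block costs only a constant factor. We obtain
$$\sum_rV_{n-1}(Y_r)\le Me^{(h_F+2\varepsilon)t}.$$
By (G1), the projection of $Y_r$ onto $v^\perp$ has volume at most $V_{n-1}(Y_r)$. Let $s^*$ be the supremum of the lengths of the chords of the sets $Y_r$ parallel to $v$. By Fubini's theorem,
$$e^{h_Ft}=\sum_r\operatorname{vol}_n(Y_r)\le s^*Me^{(h_F+2\varepsilon)t}.$$
A chord of length at least $s^*/2$ provides $x$ and $x'$. ∎

### 4.4. Proofs of Theorems 4.1 and 4.2

A *test model* is a real pair $(c,A_0)$ on $X_u\oplus\mathbb R^{n'}$, with $A_0=A|_{X_u}\oplus A'$, that has the following property. For every $\varepsilon>0$ and infinitely many $t$, there is a linear map $R$ into $X$ such that
$$R|_{X_u}=I,\qquad\|R\|\le e^{\varepsilon t},\qquad CA^kR=cA_0^k\quad(0\le k<t).$$

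**Lemma 4.8.** *Let a convex encoder achieve exponential convergence with rate $\gamma$. Let $v\in X_u$ be a real unit vector that is a sum of eigenvectors whose eigenvalues have the same modulus $|\lambda|$. Suppose that $CA^kv=0$ outside a periodic set $\Lambda$ of density $\delta>\nu$. Put*
$$b:=\frac{\nu\log|\lambda|}{\delta-\nu},\qquad b':=b+\frac12\log\frac1\gamma .$$
*If $(c,A_0)$ is a test model and $F:=e^{b'}A_0$ has all its eigenvalues in $|z|\ge1$, then neither (C1) nor (C2) holds. Moreover, $b<\omega$ under the hypotheses of Theorem 4.1(a).*

*Proof.* Suppose that (C1) or (C2) holds. Fix $0<\varepsilon<(b'-b)/3$, and take $t$ and $R$ as in the definition of a test model. Let $n$ be the order of the model. The cube of side $e^{-\varepsilon t}/\sqrt n$ centered at the origin is mapped by $R$ into the unit ball.

Let there be no DoS on $[0,t)$. For $x_0=Rx$ and $k<t$, the output $y_k$ is $e^{-b'k}cF^kx$ plus a function of the past record. The encoder therefore acts as a strategy for $(c,F)$. Proposition 4.7 gives $x,x'$ with the same record on $[0,t)$ and
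$$A_0^t(x-x')=sv,\qquad s\ge e^{-(b'+3\varepsilon)t}/M . \tag{4.6}$$
Since $A_0$ is invertible and block diagonal, $x-x'\in X_u$. Thus $A^t(Rx-Rx')=sv$.

Set $T:=t+\lfloor\nu t/(\delta-\nu)\rfloor$, and attack the steps $k\in[t,T)$ with $k-t\in\Lambda$. We have $\delta(k-t)\le\nu k$ for $t\le k\le T$. Hence (2.2) holds with $\Pi$ equal to the period of $\Lambda$.

At every other step of $[t,T)$, the two free outputs coincide. By induction, the records agree on $[0,T)$. Lemma 2.5(b) gives $s|\lambda|^{T-t}\le M\gamma^T$, and so
$$s\le M\gamma^te^{-bt}=Me^{-(2b'-b)t}.$$
This contradicts (4.6) for large $t$.

For the last assertion, assume that $b\ge\omega$. Then we can choose $\rho$ with $e^{-b'}<\rho<e^{-\omega}$, and $\ell$ with $(e^{b'}\rho)^\ell\ge N$. By hypothesis, $\Sigma$ has infinitely many points in $|z|\ge\rho$. Select a finite set $\mathcal Z$ of at least $\ell$ of them, closed under conjugation.

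Consider the real space of families $(\eta_z)_{z\in\mathcal Z}$ in $\mathbb C^{n_y}$ with $\eta_{\bar z}=\overline{\eta_z}$. Let $A'$ multiply $\eta_z$ by $z$, and let the output be $\sum_z\eta_z$. Together with $(C,A|_{X_u})$, this is a test model: to construct $R$, apply Lemma 2.9 to each $z$ and each basis vector of $\mathbb C^{n_y}$, extend linearly, and take real parts. The Vandermonde determinant shows that the rows in (C2) are independent. All eigenvalues of $F$ have modulus at least $e^{b'}\rho$. Thus (C2) holds, which is a contradiction. ∎

*Proof of Theorem 4.2.* (a) Let $\lambda$ be unstable. Choose a sum of eigenvectors from its cycle whose output is supported on a periodic set $\Lambda$ of density $\delta_\lambda$. Let $v$ be a nonzero real or imaginary part of this sum, normalized to unit length.

If $\nu\ge\delta_\lambda$, then attacking all of $\Lambda$ satisfies (2.2). The initial states $0$ and $v$ then give the same record, although $A^kv\not\to0$. Hence $\nu<\delta_\lambda$.

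Now let $\lambda$ attain the maximum in (4.2), and apply Lemma 4.8. Take any finite set of stable poles in $|z|\ge e^{-b}$ that is closed under conjugation. Their spectral subspace modulo its unobservable subspace, together with $X_u$, is an observable test model. Here $R$ is a fixed linear section of the quotient map.

Since (C1) fails,
$$\sum_\mu m_\mu(\log|\mu|+b')<\log N,$$
where the sum runs over the selected poles and the unstable ones. As $X_u\ne\{0\}$, the sum in (4.2) is at most $\log N-(b'-b)$. The assertion $b<\omega$ is part of Lemma 4.8.

(b) Let $X_1$ be the real spectral subspace for $|z|\ge e^{-b}$, which is finite-dimensional. Let $(c,A_0)$ be the pair induced on the quotient of $X_1$ by its unobservable subspace.

Choose $b'\in(b,\omega)$ so close to $b$ that $A$ has no spectrum in $e^{-b'}\le|z|<e^{-b}$ and $F:=e^{b'}A_0$ satisfies $h_F<\log N$. If $x$ is the image in the quotient of the $X_1$-component of $x_0$, then
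$$e^{b'k}\bar y_k=cF^kx+e_k ,$$
with known bounds on $x$ and $e_k$.

Every pole with $|\mu|\ge e^{-b}$ satisfies $\nu\log|\mu|<(\delta_\mu-\nu)b'$. For unstable poles this follows from $b'>b$, and for stable poles from $\delta_\mu>\nu$. Equivalently, $\nu\kappa<b'$. By Proposition 4.6, the decoder estimates $A_0^kx$ with error at most
$$Me^{\kappa\Pi}e^{-(b'-\nu\kappa-2\varepsilon)k},$$
which decays exponentially for small $\varepsilon$.

By detectability, the unobservable subspace of $X_1$ lies in $X_s$. Hence $A^k\pi_ux_0$ is a fixed linear function of $A_0^kx$, and Lemma 2.5(a) applies. ∎

*Proof of Theorem 4.1.* Put $b:=\nu\alpha/(1-\nu)$, so that (4.1) means $b<\omega$.

(a) Take an eigenvector for an eigenvalue of modulus $e^\alpha$, and let $v$ be a normalized nonzero real or imaginary part of it. Apply Lemma 4.8 with $\Lambda=\mathbb Z_+$.

(b) Apply the construction in the proof of Theorem 4.2(b) to each row of $C$ with a nontrivial observable quotient of $X_1$. Use sufficiently many levels for each row, and take the product of the partitions. All cycles are trivial, so $\nu\kappa\le\nu(\alpha+b')<b'$.

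The state in each quotient is therefore estimated with exponentially decaying error. The common kernel of the quotient maps is the unobservable subspace of $X_1$, which lies in $X_s$. Thus $A^k\pi_ux_0$ is a fixed linear function of these states, and Lemma 2.5(a) applies. ∎

## 5. Examples

Each plant below is sampled with period $\Delta$ and a zero-order hold, and its state space is $L^2$. The unstable modes are controllable and observable, so Assumption 2.1 holds. All numbers are evaluations of the formulas above.

### 5.1. Heat equation on the half-line

Let $\Delta=0.1$, and consider, for $\xi>0$,
$$w_t=w_{\xi\xi}-0.1w+\mathbf 1_{[0,1]}u,\qquad w_\xi(t,0)=-w(t,0),\qquad y=\int_0^1w\,d\xi .$$
The operator $A$ is self-adjoint. Its only eigenvalue is $\lambda=e^{0.09}$, with eigenfunction $e^{-\xi}$, and $\Sigma=[0,e^{-0.01}]$.

Let us check Assumption 2.7. The operator norm in (2.3) is $\|P\|_{L^2(\mu)}$, where $P=\sum_kp_kz^k$ and $\mu$ is the spectral measure of $\mathbf 1_{[0,1]}$ on $\Sigma$. The generalized eigenfunctions are $\cos s\xi-s^{-1}\sin s\xi$. Their integral over $[0,1]$ is a nonzero entire function of $s$, so $\mu$ has a density that is positive almost everywhere.

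By the Remez inequality [1, Section 5.1], for every $\varepsilon>0$ there is $l>0$ with the following property: a polynomial of degree less than $t$ that is bounded by $1$ on $\Sigma$ outside a set of length $l$ is bounded by $e^{\varepsilon t/2}$ on all of $\Sigma$. Choose $\eta>0$ such that the density is at least $\eta$ outside a set of length $l/2$. By Chebyshev's inequality, $|P|^2\le2\|P\|^2_{L^2(\mu)}/(\eta l)$ outside a set of length $l$. This proves (2.3) for all large $t$.

The Green function of the interval gives
$$g(\lambda)=\operatorname{arccosh}(2e^{0.1}-1)\approx0.6377<\log2 .$$
Theorems 3.1, 3.2, 4.1, and 4.2 yield the following exact limits.

| Sensor | Exponential convergence is achievable if and only if |
|---|---|
| Convex encoder, any $N\ge2$ | $\nu<0.1$ |
| Unquantized sensor | $\nu<1-0.09/g(\lambda)\approx0.859$ |
| Encoder with memory, any $N\ge2$ | $\nu<1-0.09/g(\lambda)\approx0.859$ |

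Here one bit sent after filtering tolerates more than eight times as much DoS as any finite number of thresholds on the current output.

### 5.2. Transport equation on a ring

For $q>a>0$, consider
$$w_t=-w_\xi-aw+q\int_0^1w\,d\xi+u,\qquad w(t,0)=w(t,1),\qquad y=\int_0^1\xi w\,d\xi .$$
The unstable eigenvalue is $e^{(q-a)\Delta}$. The other eigenvalues are $z_j=e^{-(a+2\pi ij)\Delta}$ for $j\ne0$, and their output coefficients have modulus $1/(2\pi|j|)$.

If $\Delta$ is rational, then $\Sigma$ is finite. By Theorem 3.1, an encoder with memory tolerates every $\nu<1$ when $N$ is large enough.

If $\Delta$ is irrational, then $\Sigma$ is the circle of radius $e^{-a\Delta}$. Let $l$ be the denominator of a continued fraction convergent of $\Delta$. Every point of the circle is within angle $4\pi/l$ of one of $z_1,\dots,z_l$. For $\deg P<t:=\lfloor l/(8\pi)\rfloor$, Bernstein's inequality gives $|P(z_j)|\ge\|P\|_\Sigma/2$ for some $1\le j\le l$. Thus (2.3) holds with $4\pi l$ in place of $e^{\varepsilon t}$, and Assumption 2.7 follows.

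In this case $g(z)=\log|z|+a\Delta$. Hence none of the three types of sensors tolerates $\nu\ge a/q$, while convex encoders with enough levels tolerate every $\nu<a/q$.

### 5.3. Reaction–diffusion equation on an interval

Consider $w_t=w_{\xi\xi}+aw+\xi u$ on $(0,1)$, with Dirichlet conditions, $a>\pi^2$, and $y=\int_0^1\xi w\,d\xi$. Here $\Sigma=\{0\}$, every mode is observable, and all cycles are trivial. By Theorem 4.2, a convex encoder can achieve exponential convergence if and only if
$$\log N>\Delta\sum_{j\ge1}\Big(\frac{a-\nu\pi^2}{1-\nu}-\pi^2j^2\Big)^+ .$$
As $\nu\to1$, the right side is asymptotic to
$$\frac{2\Delta}{3\pi}\Big(\frac{a-\pi^2}{1-\nu}\Big)^{3/2}.$$
An encoder with memory needs only $\log N>h/(1-\nu)$.

## 6. Conclusion

Under a cumulative DoS budget, the stable dynamics of a plant can limit its resilience at every data rate. When the essential spectrum is visible, its Green function gives the exact limit for encoders with memory, and also for unquantized sensors if the spectrum is nonnegative. Under the hypotheses of Theorem 4.1, convex encoders stop at a limit set by the essential spectral radius.

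Three cases remain open: unquantized sensors for general complex spectra, non-convex quantizers of the current output, and the exact number of levels when the attacker can hide a cycle of stable poles.

## Appendix A. Proof of Proposition 2.8

Let $\mathcal O_t$ be the set of $C$ such that
$$\|P\|_\Sigma<t^4\Big\|\sum_{k<t}p_kCA^k|_{X_s}\Big\|$$
for every nonzero $P=\sum_{k<t}p_kz^k$. This set is open, by compactness of the unit sphere of coefficients. Every $C$ that belongs to infinitely many $\mathcal O_t$ satisfies Assumption 2.7. By Baire's theorem, it suffices to show that every $C$ is within distance $n_y/t$ of $\mathcal O_t$ for all large $t$.

Since $\Sigma$ is infinite, so is $\partial D$. Choose $z_1,\dots,z_t\in\partial D$ that maximize the modulus of the Vandermonde determinant. The Lagrange basis polynomials for these nodes are bounded by $1$ on $\partial D$, and hence on $\Sigma$. Writing $P_j$ for the $j$th component of $P$, we obtain
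$$\|P\|_\Sigma\le t\sqrt{n_y}\,\max_{i,j}|P_j(z_i)| . \tag{A.1}$$

Each $z_i$ is a boundary point of the essential spectrum of $A|_{X_s}$. Hence there is a weakly null sequence of complex unit vectors $e\in X_s$ along which $(A-z_iI)e\to0$ [5, Chapter XI]. For each such vector, let $f$ be its real or imaginary part, chosen so that $\|f\|^2\ge1/2$. Then $|\langle e,f\rangle|\ge1/2$.

Fix $\eta>0$. By weak convergence, we can successively select pairs $(e_{ij},f_{ij})$, for $i\le t$ and $j\le n_y$, such that
$$\|(A-z_iI)e_{ij}\|<\eta,\qquad|Ce_{ij}|<\eta,\qquad|\langle e_{ij},f_{i'j'}\rangle|<\eta\quad\text{for }(i,j)\ne(i',j').$$
Define $C'$ by adding $t^{-2}\sum_i\langle\cdot,f_{ij}\rangle$ to the $j$th row of $C$. This operator is real, and $\|C'-C\|\le n_y/t$. For fixed $t$,
$$\sum_{k<t}p_kC'A^ke_{ij}=t^{-2}\langle e_{ij},f_{ij}\rangle P_j(z_i)+O(\eta)\max_k|p_k| .$$
The quantity $\max_{i,j}|P_j(z_i)|$ is a norm on the coefficients. For sufficiently small $\eta$, it follows that
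$$\Big\|\sum_{k<t}p_kC'A^k|_{X_s}\Big\|\ge\frac1{3t^2}\max_{i,j}|P_j(z_i)| .$$
Together with (A.1), this gives $C'\in\mathcal O_t$ whenever $t>3\sqrt{n_y}$. ∎
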